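# Moments of the Sachdev-Ye-Kitaev model: a convergent $1/N$ expansion, and moments of order $N$ for odd $q$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the moments $M_{2p}$ of the $q$-body Sachdev-Ye-Kitaev (SYK) model with $N$ Majorana fermions. For both parities of $q$, and $N$ larger than an absolute constant times $pq^2$, we prove that the logarithm of the ratio of $M_{2p}$ to its Q-Hermite approximation is a convergent series in $1/N$. The coefficients are polynomials in $p$ and $q$ and obey bounds uniform in both. If $p\ge3$ and $pq^2/N\to0$, it follows that the approximation is asymptotically exact if and only if $pq=o(N^{2/3})$. For fixed odd $q\ge3$ we also find the exponential growth rate of $M_{2p}$ for every positive finite limit of $p/N$. It is given by the Schwinger-Dyson equations of the $\mathcal N=1$ supersymmetric SYK model at negative temperature. For these $q$ we obtain the free energy at every real inverse temperature, the spectral density to exponential accuracy, and the almost sure limit of the spectral edge.

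## 1 Introduction

There are few strongly interacting quantum systems whose spectrum can be followed analytically from its center to its edge. The SYK model [1], in which $N$ Majorana fermions interact through random $q$-body couplings, is a leading candidate. It descends from the random interaction ensembles of nuclear physics [2] and owes its present prominence to its relation with two-dimensional gravity. For odd $q$ the SYK operator $H$ is fermionic, and $H^2$ is the Hamiltonian of the $\mathcal N=1$ supersymmetric model of Fu, Gaiotto, Maldacena and Sachdev [3].

The moments $M_{2p}$ of $H$ are close to the moments $M^{\rm QH}_{2p}$ of the Q-Hermite weight function [4, 5]. García-García, Jia and Verbaarschot [6] found the first discrepancy by counting triangles in intersection graphs. At fixed $p$ and $q$ their result reads

$$\frac{M_{2p}}{M^{\rm QH}_{2p}}=1+c_q\binom p3\frac{q^3}{N^2}+O(N^{-3}),\qquad c_q=\begin{cases}-8/15,&q\text{ even},\\ 8,&q\text{ odd}.\end{cases}\tag{1.1}$$

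Jia and Verbaarschot [7] added the $1/N^3$ term, taking extensivity of the free energy as an input. These expansions do not control growing $p$, whereas the tail of the spectrum is governed by $p$ of order $N$.

For even $q$ much has since been proved. High temperature expansions were established in [8, 9]. He [10] obtained the free energy at all temperatures and the spectral edge. For $1\ll q\ll\sqrt N$, that paper also compares moments of order $N/q^2$ with the Q-Hermite moments up to a factor $e^{O(N/q^3)}$. Basu, Kothari and Midha [11] located the edge for $1\ll q\ll\sqrt N$, and Basu and Midha [12] compared the two partition functions by means of Tutte polynomials.

Odd $q$ brings two further difficulties. The $(2p-1)!!$ Wick contractions cancel almost completely, and the Hamiltonian $H^2$ is quadratic in the disorder. Hastings [13] showed that $\|H\|^2=O(M_2)$ with high probability. We know of no earlier proof that the edge or the free energy converges for fixed odd $q\ge3$.

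This paper improves (1.1) in two ways. Theorem 1 replaces it by a convergent expansion to all orders, uniform for $pq^2$ up to a small multiple of $N$ and valid for both parities. Theorem 2 treats fixed odd $q\ge3$ and every ratio $p/N$, to leading exponential order. It proves the large $N$ equations proposed in [3], at both signs of the temperature.

Several ingredients come from earlier work. The cancellation of even overlaps in $H^2$ was used in [13]. Tree estimates and the Potts representation of a contraction appear for even $q$ in [10, 12]. Gaussian integration by parts, followed by uniqueness among positive spectral representations, is the scheme of [10]. Comparison of nested commutators with commuting tensor networks was used by Cai, Zhan and Zlokapa [14], and our concentration argument follows [15]. We obtain large $N$ factorization differently from [10], through Liouville's theorem and reflection positivity. This argument accommodates the unbounded superpartners of the fermions.

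Section 2 defines the model. Section 3 derives the $1/N$ expansion. Sections 4 and 5 treat moments of order $N$ and the spectral density. Section 6 discusses the range of the Q-Hermite approximation and compares with known cumulants, and section 7 concludes. Technical estimates are proved in three appendices.

## 2 SYK model and moment method

### 2.1 The SYK Hamiltonian

Let $\gamma_1,\dots,\gamma_N$ be Hermitian with $\{\gamma_i,\gamma_j\}=2\delta_{ij}$. For $\alpha=\{i_1<\dots<i_q\}$ put $\Gamma_\alpha=i^{q(q-1)/2}\gamma_{i_1}\cdots\gamma_{i_q}$. Then $\Gamma_\alpha^2=1$ and $\Gamma_\alpha\Gamma_{\alpha'}=(-1)^{q+|\alpha\cap\alpha'|}\Gamma_{\alpha'}\Gamma_\alpha$. The model is

$$H=\sum_\alpha J_\alpha\Gamma_\alpha,$$

with independent centered Gaussian couplings of variance $\sigma^2=\binom{N-1}{q-1}^{-1}$.

We write $\operatorname{tr}$ for the normalized trace in the regular representation, which has dimension $2^N$. The spectral distribution of $H^2$ is the same as in the irreducible representation. The moments are $M_{2p}=\mathbb E\operatorname{tr}H^{2p}$, so that $M_2=N/q$.

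### 2.2 Moments and intersection graphs

A Wick contraction is a diagram $\pi$ of $p$ chords on $2p$ ordered points. Its intersection graph $\mathcal G_\pi$ joins the chords that cross. Give the chords independent uniform $q$-sets $\alpha_u$. The *overlap graph* $O$ has $O_{uv}=1$ if $|\alpha_u\cap\alpha_v|$ is odd and $O_{uv}=0$ otherwise. For $\varepsilon=\pm1$ define

$$m_p=\frac1{\nu_p}\sum_\pi\mathbb E\prod_{uv\in\mathcal G_\pi}\varepsilon(-1)^{O_{uv}},\qquad \nu_p=\begin{cases}(2p-1)!!,&\varepsilon=1,\\1,&\varepsilon=-1.\end{cases}\tag{2.1}$$

Wick's theorem gives $M_{2p}/M_2^p=\nu_pm_p$ when $\varepsilon=(-1)^q$. It will be useful to regard $\varepsilon$ and the integer $q\ge0$ as independent parameters.

### 2.3 Q-Hermite approximation

An edge belongs to $O$ with probability $\xi\le q^2/N$. Let $m_p^{\rm QH}$ be (2.1) with the edges of $O$ drawn independently with this probability. Every crossing then contributes $\eta=\varepsilon(1-2\xi)$, and $\nu_pm_p^{\rm QH}=M_{2p}^{\rm QH}/M_2^p$ is the Q-Hermite moment of [6]. Both $m_p$ and $m_p^{\rm QH}$ are rational functions of $N$, regular for $|N|\ge q$ and at infinity.

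## 3 $1/N$ expansion to all orders

Our first main result is the following.

**Theorem 1.** *There are an absolute constant $C$ and, for each parity of $q$, polynomials $P_k(p,q)$ such that for all positive integers $p,q$ and $N\ge2Cpq^2$,*

$$\log\frac{M_{2p}}{M_{2p}^{\rm QH}}=\sum_{k\ge2}\frac{P_k(p,q)}{N^k},\qquad|P_k(p,q)|\le\frac pq\,(Cpq^2)^k.\tag{3.1}$$

*The polynomial $P_k$ has degree at most $k+1$ in $p$ and $2k-1$ in $q$, and is determined by $M_2,\dots,M_{2k+2}$. In the same range, with an absolute implied constant,*

$$\log\frac{M_{2p}}{M_{2p}^{\rm QH}}=c_q\binom p3\frac{q^3}{N^2}\Big(1+O\Big(\frac{pq^2}N\Big)\Big).\tag{3.2}$$

### 3.1 Cumulants and convergence

Define cumulants by $m_p=\sum\prod_B\kappa_{|B|}$, where the sum is over partitions of $\{1,\dots,p\}$ into blocks $B$. Thus $\kappa_1=1$. Appendix A proves the following bound, which contains the extensivity assumed in [7].

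**Lemma 1.** *There is an absolute constant $C_1$ such that, for $\varepsilon=\pm1$ and $q\ge1$,*

$$|\kappa_k|\le k!\,(C_1q^2/|N|)^{k-1}$$

*for all integers $N\ge q$ and all complex $N$ with $|N|\ge C_1kq^2$. The same holds for the Q-Hermite cumulants.*

Put $C_2=12C_1$ and let $|N|\ge C_2pq^2$. We claim that $|m_n/m_{n-1}-1|\le\frac12$ for $1\le n\le p$. The recursion $m_n=\sum_k\binom{n-1}{k-1}\kappa_km_{n-k}$ and induction on $n$ give

$$\Big|\frac{m_n}{m_{n-1}}-1\Big|\le\sum_{k=2}^n\binom{n-1}{k-1}|\kappa_k|\,2^{k-1}\le\sum_{k\ge2}k\,6^{1-k}<\frac12 .$$

Hence $\log m_p$ is analytic in $1/N$ on this disc, vanishes at its center, and is bounded by $p$. Cauchy's estimate yields

$$\log m_p=\sum_{k\ge1}\frac{a_k(p,q)}{N^k},\qquad|a_k(p,q)|\le p\,(C_2pq^2)^k.\tag{3.3}$$

The same holds for $m_p^{\rm QH}$, and we set $P_k=a_k-a_k^{\rm QH}$.

### 3.2 Dependence on $p$ and $q$

Let $\mathcal G$ have $V$ vertices and $E$ edges. Give each vertex $q$ slots, and label the slots independently and uniformly from $\{1,\dots,N\}$. Put $f_{xy}=-1$ for two slots of one vertex, $f_{xy}=-2$ for slots of adjacent vertices, and $f_{xy}=0$ otherwise. Expanding the product of the factors $1+f_{xy}\mathbf 1[\text{equal labels}]$ gives

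$$\mathbb E\prod_{uv\in\mathcal G}(-1)^{O_{uv}}=\Big(\frac{N^q}{(N)_q}\Big)^V\sum_FN^{-\operatorname{rank}F}\prod_{xy\in F}f_{xy}.\tag{3.4}$$

Here $(N)_q$ is the falling factorial, $F$ runs over graphs on the slots, and the rank is the number of slots minus the number of components.

A graph of rank $k$ touches at most $2k$ slots, with equality only for a matching. The number of ways to choose these slots is a product of binomials in $q$. Also, the logarithm of $N^q/(N)_q$ is $\sum_{k\ge1}k^{-1}N^{-k}\sum_{j<q}j^k$. The coefficient of $N^{-k}$ in (3.4) is therefore a polynomial in $q$ of degree at most $2k$.

The terms of top degree are $e^{Vq^2/2N}$ in the prefactor and $e^{-(V/2+2E)q^2/N}$ in the sum. Their product $e^{-2Eq^2/N}$ is also the top-degree part of $(1-2\xi)^E$. Taking the top-degree part commutes with sums, products and formal logarithms. Thus, for each $p$, $P_k$ is a polynomial in $q$ of degree at most $2k-1$. It vanishes at $q=0$, where $O$ is empty in both models.

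Since $\kappa_j=O(N^{1-j})$, only partitions with $\sum_B(|B|-1)\le k$ contribute to $m_p$ at order $N^{-k}$. The number of partitions with prescribed sizes of the non-singleton blocks is a polynomial in $p$. So $a_k$ and $P_k$ are polynomials in $(p,q)$, determined by $\kappa_2,\dots,\kappa_{k+1}$. By (3.3) their degree in $p$ is at most $k+1$.

It remains to gain the factor $1/q$ in (3.1). With $A=2p(C_2p)^k$ we have $|P_k(p,j)|\le Aj^{2k}$ for all integers $j\ge0$. Newton's interpolation formula and $\binom qj\le(eq/j)^j$ give

$$|P_k(p,q)|\le A\sum_{j=1}^{\min(q,2k-1)}\binom qj2^jj^{2k}\le A\,q^{2k-1}\sum_{j<2k}j(2e)^j .$$

This is the required bound. Comparison with (1.1) identifies $P_1=0$ and $P_2=c_q\binom p3q^3$. The terms with $k\ge3$ sum to $O(p^4q^5/N^3)$, which gives (3.2) for $p\ge3$. For $p\le2$ both sides vanish. This proves Theorem 1.

## 4 Moments of order $N$ for odd $q$

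In sections 4 and 5, $q\ge3$ is fixed and odd, and $r=q-1$. Constants may depend on $q$.

Call a function on $[0,1]$ *thermal* if it is finite and of the form $\int\cosh(x(\tau-\frac12))\,\mu(dx)$ with $\mu\ge0$. Products of thermal functions are thermal. For real $\beta$, the Schwinger-Dyson equations are

$$G'=8\beta^2\,\Sigma*G,\qquad D=S-2\beta\,S*D,\qquad S=G^r,\quad\Sigma=rDG^{r-1},\quad G(0)=1.\tag{4.1}$$

Convolutions are over $[0,1]$, with $G,\Sigma$ extended antiperiodically and $D,S$ periodically. Up to normalization and a contact term in the boson propagator, these are the equations of [3]. Our second main result is the following.

**Theorem 2.** *Fix an odd $q\ge3$. For every real $\beta$, (4.1) has exactly one solution with $G$ and $D$ thermal. The function*

$$\mathcal E(\beta)=\frac1q-2\beta\int_0^1DG^{q-1}\,d\tau\tag{4.2}$$

*is continuous and nonincreasing, with finite limits $\mathcal E_\pm=\mathcal E(\mp\infty)$. Put $\varphi(\beta)=-\int_0^\beta\mathcal E$. As $N\to\infty$:*

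*(a) For every real $\beta$, $N^{-1}\log\mathbb E\operatorname{tr}e^{-\beta H^2}\to\varphi(\beta)$, and $N^{-1}\log\operatorname{tr}e^{-\beta H^2}\to\varphi(\beta)$ almost surely.*

*(b) If $p/N\to\lambda\in(0,\infty)$ and $b>0$ is the unique solution of $b\,\mathcal E(-b)=\lambda$, then*

$$\frac1N\log\frac{M_{2p}}{M_2^p}\to\varphi(-b)+\lambda\log\big(q\,\mathcal E(-b)\big)-\lambda.\tag{4.3}$$

*(c) Almost surely, the largest and smallest eigenvalues of $H^2/N$ converge to $\mathcal E_+$ and $\mathcal E_-$.*

*(d) For real $\beta$ and $\theta>0$, let $n_N$ be the fraction of eigenvalues of $H^2/N$ within $\theta$ of $\mathcal E(\beta)$. Almost surely,*

$$\limsup_N\big|N^{-1}\log n_N-\varphi(\beta)-\beta\mathcal E(\beta)\big|\le|\beta|\theta .$$

In this section we show that the thermal energy converges to (4.2). Statements (a)–(d) are deduced in section 5.

### 4.1 Uniqueness of the solution

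Use the coefficients $\hat G=\int_0^1G\sin\omega\tau\,d\tau$ with $\omega=\pi,3\pi,\dots$ for $G$ and $\Sigma$. Use $\hat D=\int_0^1D\cos\omega\tau\,d\tau$ with $\omega=0,2\pi,\dots$ for $D$ and $S$. Direct integration of $\cosh(x(\tau-\frac12))$ shows that all these coefficients are nonnegative for thermal functions. The equations become

$$\hat G\,(\omega+8\beta^2\hat\Sigma)=2,\qquad\hat D\,(1+2\beta\hat S)=\hat S .$$

As $\hat D,\hat S\ge0$, the second equation forces $1+2\beta\hat S>0$, even for $\beta<0$.

Let $\Delta$ denote the difference of two solutions. Then

$$\Delta\hat G=-4\beta^2\hat G_1\hat G_2\,\Delta\hat\Sigma,\qquad\Delta\hat D=\frac{\Delta\hat S}{(1+2\beta\hat S_1)(1+2\beta\hat S_2)}.\tag{4.4}$$

By Parseval's identity, $\int\Delta G\,\Delta\Sigma\le0\le\int\Delta D\,\Delta S$. On the other hand, with $h(x,y)=y^r-x^r-rx^{r-1}(y-x)\ge0$, we have pointwise

$$\Delta G\,\Delta\Sigma-\Delta D\,\Delta S=D_1h(G_1,G_2)+D_2h(G_2,G_1)\ge0 .$$

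So each of the nonpositive products $\Delta\hat G\,\Delta\hat\Sigma$ vanishes. Equation (4.4) now gives $\Delta G=0$, and then $\Delta D=0$. Existence will follow from the limit constructed below.

### 4.2 Correlation functions

Let $\delta$ be the graded commutator with $H$. It is a graded derivation, and $\delta^2X=[H^2,X]$. Write $X^{(n)}=\delta^{2n}X$. The superpartner of $\gamma_i$ is the even Hermitian operator

$$B_i=\tfrac12\delta\gamma_i=\sum_{\alpha\ni i}J_\alpha\gamma_i\Gamma_\alpha .$$

Apply $\delta$ to $qH=\sum_i\gamma_iB_i$. Since $\gamma_i^2=1$, the operator $2\delta B_i=\gamma_i^{(1)}$ anticommutes with $\gamma_i$, and we obtain

$$qH^2=\sum_i\big(B_i^2+\tfrac12(\delta B_i)\gamma_i\big).\tag{4.5}$$

The next two lemmas are proved in appendices B and C.

**Lemma 2.** *In operator norm, $H$ is a $CN^{-1/2}$-Lipschitz function of the standard Gaussian vector $J/\sigma$. For large $N$ and $x\ge0$, $\mathbb P(\|H\|>C\sqrt N+x)\le e^{-cNx^2}$, where $c>0$.*

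Put $Z_N(\beta)=\mathbb E\operatorname{tr}e^{-\beta H^2}$. Lemma 2 and Jensen's inequality give $|\log Z_N|=O(N)$ for bounded $\beta$ and large $N$.

A *letter* is one of $\gamma,B,\gamma^{(1)},B^{(1)}$. Define

$$X(z)=e^{z\beta H^2}Xe^{-z\beta H^2},\qquad\langle W\rangle=Z_N^{-1}\,\mathbb E\operatorname{tr}(e^{-\beta H^2}W).$$

A *correlator* is an expression $\langle X^1_{i_1}(z_1)\cdots X^{n}_{i_{n}}(z_{n})\rangle$ in letters, with $1\ge\operatorname{Re}z_1\ge\dots\ge\operatorname{Re}z_{n}\ge0$. For $n=2k$ and a pairing of the letters, the *contracted correlator* is obtained by equating the indices in each pair and averaging over the $N^k$ choices.

**Lemma 3.** *The following hold for a fixed number of letters, uniformly for bounded $\beta$.*

*(i) Contracted correlators are bounded by $R^{2k}+o(1)$, uniformly in the times, with $R$ independent of $k$.*

*(ii) Suppose two adjacent letters from $\{\gamma,B\}$ belong to different pairs and their times have equal real parts. Exchanging them multiplies the contracted correlator by $-1$ if both are $\gamma$, and by $1$ otherwise, up to $o(1)$. The error is uniform for bounded times.*

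*(iii) All correlators are $O(1)$, uniformly in indices and times. If the indices agree within pairs and differ between pairs, the correlator equals the contracted one up to $O(1/N)$.*

### 4.3 The large $N$ limit

Let $\mathcal T$ arrange letters by decreasing real part of the time, with a sign for each exchange of odd letters. Ties keep the written order. Inside $\mathcal T$, extend $\gamma$ antiperiodically and $B$ periodically with period one. Cyclicity of the trace shows that this creates no jump at integer times. For $X,Y\in\{\gamma,B\}$ introduce the symbols

$$g^{XY}(s,t)=\frac1N\sum_iX_i(s)Y_i(t),$$

and put $\Lambda_N[F]=\langle\mathcal TF\rangle$ for products $F$ of such symbols. We allow the inverse temperature to be any sequence $\beta_N\to\beta$.

Since $\partial_zX(z)=\beta X^{(1)}(z)$, Lemma 3(i) bounds $\Lambda_N$ and its first derivatives wherever the time order is fixed. Every subsequence therefore has a further subsequence along which all $\Lambda_N[F]$ converge locally uniformly in the times, to limits $\Lambda[F]$. By Lemma 3(ii), $\Lambda$ has no jump when times from different pairs pass each other.

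**Translation of a single pair.** Fix real times, with $s-t\notin\mathbb Z$, and consider

$$z\mapsto\Lambda\big[g^{XY}(s+z,t+z)\,F\big].$$

This function is bounded and continuous on $\mathbb C$, and holomorphic off a discrete set of vertical lines. By the theorems of Morera and Liouville it is constant. This is a version of the familiar fact that central observables are stationary in a thermal state. If $X\ne Y$, the function is also antiperiodic, so it vanishes.

Inside $\Lambda$, mixed pairs are therefore zero. The symbols $g^{\gamma\gamma}(s,t)$ and $g^{BB}(s,t)$ become commuting variables $G(s-t)$ and $D(s-t)$. On $[0,1]$, with one-sided limits at the ends, both are symmetric under $\tau\to1-\tau$, and $G(0)=1$.

**Positivity.** Let $P$ be a real polynomial in variables $G(\tau),D(\tau)$ with $0<\tau<\frac12$. Represent each variable by a pair with both times in $(0,\frac12)$, and let $W$ be the resulting time-ordered operator. Since $X(s)^*=X(-s)$, its adjoint represents the same polynomial with times in $(-\frac12,0)$. A common shift of all times by $\frac12$ does not change the trace, so

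$$\Lambda[P^2]=\lim\langle WW^*\rangle\ge0 .$$

Now include an additional factor $\sum_ac_a\gamma_i(\tau_a)$ in the time-ordered operator, with real $c_a$ and $0<\tau_a<\frac12$, and average over $i$. This gives

$$\Lambda\Big[P^2\sum_{a,a'}c_ac_{a'}\,G(\tau_a+\tau_{a'})\Big]\ge0,\tag{4.6}$$

and the same holds for $D$. By continuity and symmetry, $P$ may involve all $\tau\in[0,1]$.

A normalized linear functional on polynomials that is nonnegative on squares, and bounded by $R^{2k}$ on monomials of degree $k$, is the expectation for a probability law with all variables bounded by $R^2$ [16]. Thus $G$ and $D$ are random functions.

They have continuous versions. Indeed, for $|\tau-\tau'|$ small, translate the two pairs in $\Lambda[(G(\tau)-G(\tau'))^2]$ so that their moving ends pass no other end. Lemma 3(i) bounds the mixed second derivative, so this quantity is $O(|\tau-\tau'|^2)$. Kolmogorov's criterion applies, and likewise for $D$.

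Since $P$ in (4.6) is arbitrary, the kernels $G(\tau+\tau')$ and $D(\tau+\tau')$ are almost surely positive semidefinite on $(0,\frac12)^2$. By Widder's theorem [17], a continuous function with this property is the two-sided Laplace transform of a positive measure. Together with the symmetry, this shows that $G$ and $D$ are almost surely thermal.

### 4.4 The Schwinger-Dyson equations

For an $r$-set $A\subset\{2,\dots,N\}$ put $\Theta_A=\gamma_1\Gamma_{\{1\}\cup A}$ and $J_A=J_{\{1\}\cup A}$. Then $B_1=\sum_AJ_A\Theta_A$, and $\sigma^2\sum_A$ is the uniform average over $A$. The derivative $\partial_A$ with respect to $J_A$ satisfies

$$\partial_AH^2=\delta(\gamma_1\Theta_A)=2B_1\Theta_A-\gamma_1\delta\Theta_A,\qquad\partial_AB_1=\Theta_A,\qquad\partial_A\delta\Theta_A=[\gamma_1\Theta_A,\Theta_A]=0 .$$

For $j\ne1$, $\partial_AB_j$ vanishes unless $j\in A$, in which case it is a monomial in the $\gamma$'s.

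Let $F$ be a monomial in $G$ and $D$. By Lemma 3(iii) we may represent it by pairs with indices $2,\dots,k+1$. Take $(V_A,Y)$ to be $(\Theta_A,B)$ or $(\delta\Theta_A,\gamma)$. Gaussian integration by parts, justified by Lemma 2, and Duhamel's formula give

$$\begin{aligned}\sum_A\langle J_A\mathcal TV_A(s)Y_1(t)F\rangle={}&\sigma^2\sum_A\langle\mathcal TV_A(s)(\partial_AY_1)(t)F\rangle\\&-\beta_N\sigma^2\sum_A\int_0^1\!du\,\langle\mathcal TV_A(s)(2B_1\Theta_A-\gamma_1\delta\Theta_A)(u)Y_1(t)F\rangle+O(1/N).\end{aligned}\tag{4.7}$$

The error consists of the derivatives of the letters of $F$. These occur only when $A$ meets $\{2,\dots,k+1\}$, which holds for a fraction $O(1/N)$ of all $A$, and each such correlator is bounded. We discard these $A$ in the displayed terms as well.

By the Leibniz rule, $\delta\Theta_A$ is an alternating sum of $r$ words, in each of which one $\gamma_a$ is replaced by $2B_a$. Every index on the right of (4.7) now occurs exactly twice, so the limit is given by $\Lambda$, and all terms with a mixed pair vanish. Inside $\Lambda$,

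$$\Theta_A(s)\Theta_A(u)\to S(s-u),\qquad\delta\Theta_A(s)\,\delta\Theta_A(u)\to-4\Sigma(s-u).$$

The first sign is fixed by $\Theta_A^2=1$. The second is opposite because sorting $n$ fermion pairs costs $(-1)^{n(n-1)/2}$, which changes sign between $n=r$ and $n=r-1$. The two cases of (4.7) become

$$\Lambda[D(s-t)F]=\Lambda[(S-2\beta S*D)(s-t)F],$$

$$\lim\langle\mathcal T\,\delta B_1(s)\,\gamma_1(t)F\rangle=4\beta\,\Lambda[(\Sigma*G)(s-t)F].\tag{4.8}$$

The convergence is uniform in the times. Use $\partial_s\gamma_1(s)=2\beta\,\delta B_1(s)$ and integrate (4.8) between consecutive times of $F$, where $\Lambda$ has no jumps. This gives the integrated form of the first equation in (4.1), tested against $F$.

As $F$ is arbitrary, the continuous random pair $(G,D)$ satisfies (4.1) almost surely. This proves existence. By section 4.1 the pair is deterministic and independent of the subsequence.

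Finally, take $F=1$ and $s\downarrow t$. We have $(\Sigma*G)(0)=-r\int DG^r$ and $D(0)=1-2\beta\int DG^r$. Equation (4.5) yields

$$\frac{\langle H^2\rangle}N\to\frac1q\big(D(0)+2\beta(\Sigma*G)(0)\big)=\mathcal E(\beta).\tag{4.9}$$

## 5 Free energy, moments and spectral density

We now complete the proof of Theorem 2. The left side of (4.9) is $-N^{-1}\partial_\beta\log Z_N$, which is nonnegative and nonincreasing in $\beta$. The limit holds along every sequence $\beta_N\to\beta$. Hence $\mathcal E$ is continuous and the convergence is locally uniform. Integration gives $N^{-1}\log Z_N\to\varphi$.

**Free energy.** By Lemma 2, $\log\operatorname{tr}e^{-\beta H^2}$ is an $O(1)$-Lipschitz function of $J/\sigma$ on the set $\|H\|\le(C+1)\sqrt N$. The complement has probability at most $e^{-cN^2}$. Let $\Phi$ be a Lipschitz extension from this set. Both $\operatorname{tr}e^{-\beta H^2}$ and $e^\Phi$ have second moments $e^{O(N)}$, so the complement contributes negligibly to their means. Gaussian concentration gives $\log Z_N=\mathbb E\Phi+O(1)$. With the Borel-Cantelli lemma, it also gives the almost sure limit in (a).

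**Edges.** For $b>0$,

$$\log\operatorname{tr}e^{bH^2}\le b\|H\|^2\le\log\operatorname{tr}e^{bH^2}+N\log2 .$$

Divide by $bN$, let $N\to\infty$, and then let $b\to\infty$ through integers. We find $\|H\|^2/N\to\lim\varphi(-b)/b=\mathcal E_+$, which is finite by Lemma 2. The same argument with $e^{-bH^2}$ gives the smallest eigenvalue. This proves (c).

**Spectral density.** Weight the spectral distribution of $x=H^2/N$ by $e^{-\beta Nx}$ and normalize it. Since $\varphi$ is differentiable, (a) and Chernoff's bound show that the weighted distribution concentrates at $\mathcal E(\beta)$. This holds almost surely, and also for the disorder-averaged distribution. Within $\theta$ of $\mathcal E(\beta)$, the weight differs from $e^{-\beta N\mathcal E(\beta)}$ by a factor at most $e^{N|\beta|\theta}$. Removing the weight proves (d).

**Moments.** The function $b\,\mathcal E(-b)$ increases continuously from $0$ to $\infty$, so $b$ in (b) exists and is unique. At $\beta=-b$,

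$$\frac{M_{2p}}{M_2^p}=Z_N(-b)\,\big\langle(qx)^pe^{-bNx}\big\rangle .$$

The function $\lambda\log(qx)-bx$ is maximal at $x=\lambda/b=\mathcal E(-b)$, which is where the weighted distribution concentrates. The maximum gives an upper bound and concentration gives the matching lower bound. This proves (4.3).

## 6 The range of the Q-Hermite approximation and low-order cumulants

Equation (3.2) determines when the Q-Hermite moments cease to be accurate.

**Corollary.** *Along any sequence with $p\ge3$ and $pq^2/N\to0$, the ratio $M_{2p}/M_{2p}^{\rm QH}$ tends to one if and only if $pq=o(N^{2/3})$. If $pq/N^{2/3}\to y<\infty$, the ratio tends to $e^{-4y^3/45}$ for even $q$ and to $e^{4y^3/3}$ for odd $q$.*

At fixed $q$ and small $\lambda=p/N>0$, (3.2) shows that the Q-Hermite moments are off by a factor exponential in $N$. For fixed odd $q\ge3$ and small $\lambda$, (3.3) shows that the limit (4.3) equals $\sum_k\lambda^{k+1}[p^{k+1}]a_k$, where $[p^{k+1}]$ extracts a coefficient. Theorem 2 thus sums the highest power of $p$ at every order in $1/N$ and extends the result to all $\lambda$.

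As a check, we iterate (4.1) at small $\beta$. This gives $D=(1+2\beta)^{-1}+O(\beta^2)$ and $G=1-8r\beta^2(1-2\beta)\tau(1-\tau)+O(\beta^4)$. With $S_0=\int G^r$ we have $\int DG^r=S_0^2/(1+2\beta S_0)+O(\beta^4)$, so

$$\mathcal E(\beta)=\frac1q-2\beta+4\beta^2-\Big(8-\frac{16r^2}3\Big)\beta^3+\Big(16-\frac{80r^2}3\Big)\beta^4+O(\beta^5).$$

By Lemma 1, the series $N^{-1}\log Z_N=N^{-1}\sum_k\kappa_k(-\beta N/q)^k/k!$ is uniformly bounded on a fixed disc. Its coefficients therefore converge to those of $\varphi$. For $k=2,3,4,5$, the limits of $N^{k-1}\kappa_k$ are

$$2q^2,\qquad8q^3,\qquad-16q^4(2q^2-4q-1),\qquad-128q^5(5q^2-10q+2).$$

The first three agree with the values obtained from the exact low moments in [7, eq. (3.25)]. The fourth enters at order $1/N^4$.

## 7 Conclusions and outlook

The triangle correction of [6] is the first term of a series that converges when $pq^2$ is below a small multiple of $N$, for both parities of $q$. For fixed odd $q\ge3$, the moments of order $N$, the free energy, the exponential order of the spectral density and the edges all follow from the unique thermal solution of (4.1).

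Theorem 2 gives the leading order only. We have not computed its $1/N$ corrections outside the range of Theorem 1. We have also not evaluated $\mathcal E_\pm$ in closed form, and in particular have not proved the expected identity $\mathcal E_-=0$. The values of $\mathcal E_\pm$ are now questions about the deterministic equations (4.1) alone.

## Appendix A. Bound on the cumulants

We prove Lemma 1. Let $k\ge2$, and first let $N\ge q$ be an integer. In both models the law of $O$ is invariant under relabeling, and its restrictions to disjoint sets of chords are independent. A given tree on $k$ chords lies in $O$ with probability $\xi^{k-1}$. For the SYK model this follows by removing leaves, because the probability of an odd overlap with a given $q$-set does not depend on that set.

For numbers $s_{uv}$ indexed by pairs, let $U(s)$ be the sum of $\prod(s_{uv}-1)$ over connected spanning graphs. Then $\prod s_{uv}$ is the sum, over set partitions, of the product of $U$ over the blocks. Penrose's inequality [18] states that

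$$|U(s)|\le\sum_{\text{spanning trees }T}\ \prod_{uv\in T}|s_{uv}-1|\qquad\text{if all }|s_{uv}|\le1.\tag{A.1}$$

### A.1 The case $\varepsilon=1$

Give each chord two independent uniform endpoints in $[0,1]$. Put $s_{uv}=-1$ if $u,v$ cross and $O_{uv}=1$, and $s_{uv}=1$ otherwise. Then $m_p=\mathbb E\prod s_{uv}$, so $\kappa_k=\mathbb EU(s)$. By (A.1) and Cayley's formula,

$$\mathbb E|U(s)|\le k^{k-2}(2\xi)^{k-1}\le k!\,(2e\xi)^{k-1}.$$

### A.2 The case $\varepsilon=-1$

Group the $2p$ points into cells $\{2j-1,2j\}$. Call a cell bad if its points belong to distinct chords $u,v$ with $O_{uv}=0$. Exchanging these two endpoints changes whether $u$ and $v$ cross and affects no other crossing. It reverses the sign of the term in (2.1) and preserves the set of bad cells. Applying the exchange to the first bad cell cancels all terms that have one.

The chords link the cells into cycles, and a cycle on $\ell$ cells has $\ell$ chords. Two distinct cycles cross an even number of times, since a chord of one encloses an even number of endpoints of the other. The factors $\varepsilon$ between distinct cycles therefore cancel. The weight of a diagram, including the condition that no cell is bad, takes the form

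$$\prod_Ka(K)\prod_{K<K'}s_{KK'} .$$

Here $K$ runs over cycles, $|a(K)|\le1$, and $a(K)=0$ unless consecutive distinct chords of $K$ are adjacent in $O$. The sign $s_{KK'}$ equals one unless $O$ has an edge between $K$ and $K'$. Expanding into connected components and using independence gives

$$\kappa_k=\sum_{\pi\text{ on }k\text{ cells}}\mathbb E\Big[U(s)\prod_Ka(K)\Big].$$

Suppose $\pi$ has $n$ cycles, of lengths $\ell_1,\dots,\ell_n$. A tree $T$ in (A.1) contributes only if $O$ contains a specified path through each cycle and some edge between the two cycles for each edge of $T$. This has probability at most $\xi^{k-1}\prod_j\ell_j^{\deg_Tj}$. The weighted Cayley formula gives $\sum_T\prod_j\ell_j^{\deg_Tj}=k^{n-2}\prod_j\ell_j$.

There are $2^{\ell-1}(\ell-1)!$ single-cycle diagrams on $\ell$ given cells. Summing over the $\binom{k-1}{n-1}$ ordered choices of the lengths, the total of the absolute values is at most

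$$k!\,(2\xi)^{k-1}\sum_{n=1}^k\binom{k-1}{n-1}\frac{k^{n-2}}{n!}\le k!\,(4e\xi)^{k-1}.$$

### A.3 Complex $N$

In both cases we have written $\kappa_k=\sum_Ow(O)\,\mathbb P_N(O)$, with $w$ independent of $N$ and of the model, and shown that

$$\sum_O|w(O)|\,\mathbb P_N(O)\le k!\,(4e\xi)^{k-1}.\tag{A.2}$$

The formula for $\kappa_k$ is an identity of rational functions. In the SYK model, sorting the $kq$ indices by their coincidences gives

$$\mathbb P_N(O)=\sum_{j\le kq}n_j(O)\,\frac{(N)_j}{(N)_q^k},\qquad n_j(O)\ge0 .$$

For complex $N$ with $|N|\ge2kq^2$, put $N'=\lceil|N|\rceil+kq$. Then $|(N)_j|\le(N')_j$, so

$$|\mathbb P_N(O)|\le\Big(\frac{N'}{|N|-q}\Big)^{kq}\mathbb P_{N'}(O)\le e^{3k}\,\mathbb P_{N'}(O).$$

Applying (A.2) at $N'$ proves the lemma for the SYK model. The case $k=2$ also gives $|\xi|\le e^6q^2/|N|$.

In the Q-Hermite model, (A.2) holds for any edge probability in $[0,1]$. With $\xi'=|\xi|/(1+2|\xi|)$ and $a+b=\binom k2$,

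$$|\xi^a(1-\xi)^b|\le(1+2|\xi|)^{\binom k2}\,\xi'^a(1-\xi')^b .$$

The prefactor is at most $e^k$ when $|N|\ge e^6kq^2$. This completes the proof.

## Appendix B. Norm estimates for odd $q$

Write $[\,\cdot\,,\cdot\,\}$ for the graded commutator.

**Lemma 4.** *For every $K>0$ there is $C$ such that, for large $N$, the following hold outside an event of probability $e^{-KN}$. First, $\|H\|^2\le CN$. Second, for all $X,Y\in\{\gamma,B\}$ and $n\ge0$,*

$$\Big\|\sum_i(X_i^{(n)})^*X_i^{(n)}\Big\|^{1/2}\le C^{n+1}n!\,\sqrt N,\qquad\big\|\big([X_i^{(n)},Y_j\}\big)_{i,j}\big\|\le C^{n+1}n!.\tag{B.1}$$

*The last norm is that of an $N\times N$ block matrix.*

*Proof.* Extend $J$ to an antisymmetric tensor. Call $\gamma_i$ a tree of order zero. Given trees $T^1,\dots,T^r$, call

$$T_i=\sum_{j_1,\dots,j_r}J_{ij_1\dots j_r}T^1_{j_1}\cdots T^r_{j_r}$$

a tree. Its order is its number of factors $J$, and its leaves are its factors $\gamma$.

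Up to a phase, $B_i$ is $1/r!$ times the tree of order one. Hence $\gamma_i^{(1)}=2\delta B_i$ is a combination of trees of order two, with total absolute coefficient at most $4r/r!^2\le2$. The derivation $\delta^2$ acts on one leaf at a time. By induction, $X^{(n)}$ is a combination of trees of order at most $2n+1$, with at most $2r(n+1)$ leaves and total absolute coefficient at most $(4r)^nn!$.

The graded commutator of two trees is a sum over pairs of leaves, one from each tree. In each term the two indices are identified, the two $\gamma$'s are deleted, and the coefficient is $\pm2$.

Let $\mathbf T$ be the column $(X_i^{(n)})_i$ or the block matrix in (B.1), expanded in this way. Form a scalar matrix $\mathbf T_+$ by replacing each coefficient by its modulus, each $\gamma$ by $1$, and $J$ by the symmetric tensor $J^+$ with the same independent entries. Moments of $J^+$ are the moduli of the corresponding moments of $J$, and words in the $\gamma$'s have trace of modulus at most one. Termwise comparison gives

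$$\mathbb E\|\mathbf T\|^{2m}\le2^N\,\mathbb E(\operatorname{Tr}\otimes\operatorname{tr})(\mathbf T^*\mathbf T)^m\le2^N\,\mathbb E\operatorname{Tr}(\mathbf T_+^{\top}\mathbf T_+)^m\le2^NN\,\mathbb E\|\mathbf T_+\|^{2m}.\tag{B.2}$$

Give $\mathbb R^N$ the norm $|x|=N^{-1/2}\|x\|_2$. Let $L\ge1$ be the least number such that $|J^+(\cdot,x_1,\dots,x_r)|\le L\prod_j|x_j|$ for all $x_j$. On $q$ Euclidean unit vectors, $J^+$ is Gaussian with variance at most $q!\,\sigma^2=O(N^{1-q})$. A union bound over $1/(2q)$-nets of the spheres gives $\mathbb P(L>C(1+x))\le e^{-Nx^2}$, and so $\mathbb EL^{12N}\le e^{CN}$.

The all-ones vector has norm one. Thus a tree of order $d$ becomes a vector of norm at most $L^d$. With one leaf left free, it becomes a linear map of norm at most $L^d$. Each term of a commutator becomes the product of one such map and the transpose of another. Therefore

$$\|\mathbf T_+\|\le C_0^{n+1}n!\,L^{2n+2},$$

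with an additional factor $\sqrt N$ in the column case.

For $n\le N$ take $m=\lceil N/(n+1)\rceil$, so that $N\le m(n+1)\le3N$. By (B.2) and Markov's inequality, each bound in (B.1) with $C=AC_0$ fails with probability at most $e^{C'N}A^{-2N}$. Choose $A$ large and sum over $n\le N$.

The cases $n=0,1$, together with (4.5) and the Cauchy-Schwarz inequality, give $\|H\|^2\le CN$. For $n>N$, (B.1) then follows, with a larger constant, from $\|X_i^{(n)}\|\le(2\|H\|^2)^n\|X_i\|$ and $N^n\le e^nn!$. ∎

*Proof of Lemma 2.* First take $q=3$. For real $a_\alpha$, let $X=\sum a_\alpha\Gamma_\alpha$ and $X_i=\frac12\{X,\gamma_i\}$. Terms with even overlap anticommute, so

$$\sum_iX_i^2=\sum_{\alpha,\alpha'}|\alpha\cap\alpha'|\,a_\alpha a_{\alpha'}\Gamma_\alpha\Gamma_{\alpha'}=X^2+2\sum_\alpha a_\alpha^2 .$$

Each $X_i$ is quadratic in the $\gamma$'s, and its normal form gives $\|X_i\|^2\le\frac N2\sum_{\alpha\ni i}a_\alpha^2$. Hence $\|X\|^2\le\frac{3N}2\sum a_\alpha^2$.

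For general $q$, group the sets $\alpha$ by their first $q-3$ elements. The triangle and Cauchy-Schwarz inequalities give $\|X\|^2\le\frac32N^{q-2}\sum a_\alpha^2$. Since $\sigma^2=O(N^{1-q})$, this is the Lipschitz bound. Lemma 4 bounds the median of $\|H\|$ by $C\sqrt N$, and Gaussian concentration gives the tail. ∎

## Appendix C. Bounds on correlation functions

We prove Lemma 3. The trace in any correlator is bounded by a polynomial in $\|H\|$ times $e^{|\beta|\|H\|^2}$, uniformly in the times. By Lemma 2 this bound has second moment $e^{O(N)}$, with a rate independent of the number of letters. Also $Z_N\ge e^{-|\beta|N/q}$. For $K$ large, the exceptional event of Lemma 4 therefore contributes $o(1)$. For (i) and (ii), fix $J$ outside that event.

**(i)** The contracted trace is entire in the times, and bounded when their real parts are bounded. By the three-lines theorem, the logarithm of its supremum over the imaginary parts is convex in the real parts. It is thus enough to treat the vertices of the ordered simplex, where every real part is $0$ or $1$. By cyclicity, the contracted trace there equals $\operatorname{tr}(e^{-\beta H^2}W)$, where $W$ is a contracted product of letters, each conjugated by a unitary.

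We use the row and column factorization familiar from operator Khintchine inequalities [19]. Read $W$ from right to left. The first letter of each pair acts as the column

$$\psi\mapsto N^{-1/2}\sum_iX_i\psi\otimes e_i,$$

which creates an auxiliary factor $\mathbb C^N$. The second acts as a row, which removes that factor. The operators $X_i^{(n)}$ are Hermitian or anti-Hermitian, so (B.1) bounds both kinds of map by a constant $R$. Permutations of the auxiliary factors are unitary. Hence $\|W\|\le R^{2k}$, which proves (i).

**(ii)** Put $Q_{ij}(\zeta)=N^{-1}[X_i(\zeta),Y_j\}$. The error in the exchange is a contracted correlator with one insertion of $Q_{ij}(iy)$, where $iy$ is the time difference. Keep $y$ fixed and argue as in (i). Each of the indices $i,j$ either creates or removes an auxiliary factor. It suffices to show that the four resulting operator norms of $Q(iy)$ tend to zero.

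Choose $a>0$ with $a|\beta|C\le\frac12$. For $|\zeta|\le a$, Taylor's formula and (B.1) bound the block matrix $Q(\zeta)$ by $O(1/N)$. The same holds for its block transpose, because the entries of each Taylor coefficient are all Hermitian or all anti-Hermitian. The row and the column formed from all $N^2$ entries have norm at most $\sqrt N$ times the block norm. So all four norms are $O(N^{-1/2})$ on this disc.

In the strip $|\operatorname{Re}\zeta|\le a$, all four norms are $O(1)$. Indeed, $X(\zeta)$ is a unitary conjugate of $X(\operatorname{Re}\zeta)$, whose normalized row and column are bounded by (B.1). Each of the two terms of the commutator is a composition of two such maps. The logarithm of the norm of a holomorphic operator function is subharmonic. The two-constants theorem therefore shows that the four norms tend to zero uniformly on compact subsets of the open strip. This proves (ii).

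**(iii)** An orthogonal transformation of the $\gamma_i$ preserves the trace and the law of $H$, and every letter transforms as a vector. A correlator is thus an $O(N)$-invariant tensor in its indices. By the first fundamental theorem of invariant theory [20], it vanishes for an odd number of letters. Otherwise it has the form $\sum_\pi w_\pi\delta_\pi$, where $\delta_\pi$ is the product of Kronecker symbols along the pairing $\pi$.

For $N\ge k$, $w_\pi$ is the value of the correlator at indices that agree exactly within the pairs of $\pi$. The contraction along $\pi$ equals

$$w_\pi+O(1/N)\max_{\pi'}|w_{\pi'}| .$$

By (i), all $w_\pi$ are therefore bounded for large $N$, and both assertions of (iii) follow. ∎
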